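# How Many Samples per User Can Replace Interaction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazi, Kumar and Manurangsi showed that users who hold many samples can run any statistical query algorithm under local differential privacy in a single round. For $q$ queries of tolerance $\tau$, their protocol takes $\tilde O(q^3/\tau^2)$ samples per user. We determine how far this can be lowered. With $n$ users and $R$ rounds, the answer is
$$\Theta\Big(\frac{q}{\tau^2R\log n}\Big),$$
for $n$ ranging from polynomial to $\exp(c\sqrt{q/R})$. The lower bound holds even though each user could solve the hard instance alone with $O(\log q/\tau^2)$ samples.

We then show that efficient black-box protocols cannot attain this optimum. If the users of a one-round protocol together evaluate at most $q^K$ queries, each needs $q^{1+\Omega(1/K^2)}/\tau^2$ samples. Finally, learning decision lists on $d$ variables in one round with polynomially many users requires $\Omega(d/\log^3d)$ samples per user.

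## 1 Introduction

In the local model of differential privacy (DP), each user randomizes its data before sending it to an analyzer. When every user has one sample, this model is polynomially equivalent to the statistical query (SQ) model, with rounds of interaction playing the role of adaptivity [KLN+11]. Rounds are costly in practice, but they cannot always be avoided. For example, one-round learning of decision lists takes $2^{\Omega(d^{1/3})}$ users [DF19].

Under *user-level* privacy, a user holds $m$ samples, and all of them are protected together. Ghazi, Kumar and Manurangsi [GKM21, Theorem 5(iii) and Appendix B] found that this removes the need for interaction. Each user runs the SQ algorithm on its own samples, correlated sampling makes the runs agree, and the analyzer privately recovers their common output. As an application, they learn decision lists and linear separators in one round with $\mathrm{poly}(d)$ samples per user.

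We ask how many samples this really takes. Users need not agree with one another in order to be useful, so a lower bound has to cover arbitrary private messages.

### 1.1 Our Results

Throughout, $\varepsilon\le1$ and $\tau\le1/4$, protocols may use public randomness, and $c>0$ denotes an absolute constant. A protocol *simulates* an SQ algorithm if it finds an output that the algorithm could have produced from accurate answers. This is the only property that the reduction of [GKM21] uses. Formal definitions are in Section 2.

Our first result bounds the number of queries that one round can replace.

**Theorem 1.** *For all $q$ and $\tau$, there is an SQ algorithm with $q$ queries of tolerance $\tau$ such that every $R$-round $\varepsilon$-DP protocol simulating it with $n$ users and $m$ samples per user satisfies*
$$1+m\tau^2\ \ge\ \frac{c\,q}{R\log(2nq)}.$$

A computationally unbounded protocol matches this bound.

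**Theorem 2.** *Let $R\le q$ and $L\ge\log(2q)$. Every SQ algorithm with $q$ queries of tolerance $\tau$ is simulated by an $R$-round $\varepsilon$-DP protocol with*
$$n=e^{O(L)}\,\frac{\log(1/\tau)}{\varepsilon^2},\qquad m=O\Big(\frac1{\tau^2}\Big(\frac q{RL}+L\Big)\Big).$$

Suppose that $n$ exceeds a fixed polynomial in $q$, $1/\varepsilon$ and $\log(1/\tau)$, and that $\log n\le c\sqrt{q/R}$. Taking $L=\Theta(\log n)$ shows that the optimal $m$ is $\Theta(q/(\tau^2R\log n))$.

The reduction of [GKM21] runs in polynomial time, and we show that this has a further cost. In a *$T$-evaluation protocol*, there is one round, and a user accesses its samples only by evaluating at most $T$ of the algorithm's queries on them. Users may rewind the algorithm freely, and all other computation is unrestricted.

**Theorem 3.** *For every $K\ge1$ and $q\ge q_0(K)$, every $\varepsilon$-DP $T$-evaluation protocol with $nT\le q^K$ that simulates the algorithm of Theorem 1 has*
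$$m\ \ge\ q^{1+c/K^2}/\tau^2.$$

So $O(q/(\tau^2\log q))$ samples per user suffice with polynomially many users, but no polynomial-time black-box reduction achieves even $q^{1+o(1)}/\tau^2$.

The hard algorithm in Theorems 1 and 3 solves a search problem. Our last result concerns the PAC learning application itself, and allows arbitrary computation and hypotheses.

**Theorem 4.** *Every one-round $\varepsilon$-DP learner for decision lists over $\{0,1\}^d$, with error $0.1$ and failure probability $0.1$, satisfies $\log(2nm)\ge c\,(d/m)^{1/3}$.*

Polynomially many users therefore need $m=\Omega(d/\log^3d)$. This is within logarithmic factors of the $O(d\log d)$ samples with which one user can learn alone. Decision lists are linear separators, so the bound covers both applications in [GKM21].

| Task | Earlier bounds on $m$ | This paper |
|---|---|---|
| SQ simulation | $\tilde O(q^3/\tau^2)$ [GKM21] | $\Theta(q/(\tau^2\log n))$ |
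| SQ simulation with $nT\le q^K$ | $\tilde O(q^2/\tau^2)$ via [ILPS22] | at least $q^{1+c/K^2}/\tau^2$ |
| Decision lists | $m>1$ [DF19]; $\mathrm{poly}(d)$ [GKM21] | $\Omega(d/\log^3d)$ |

*Table 1: Samples per user for one round and a sufficiently large polynomial number of users.*

### Comparison with Earlier Work

- **Interaction.** The separations in [DF19, DaF20, JMR20] concern $m=1$. Theorem 4 extends the one-round bound of [DF19] to every $m$. Feldman and Ghazi [FG17] compare the power of queries on $m$ samples and on one sample. We know of no earlier trade-off between rounds and samples per user.
- **Replicable algorithms.** Rounding each answer as in [ILPS22], and reusing the samples, gives the quadratic bound in Table 1. Applying correlated sampling to an entire noisy transcript gives nearly linear bounds, inefficiently [BGH+23, KVYZ23, BBE+26]. Theorem 2 adapts that idea to small agreement probabilities.
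- **Lower bounds for replicability.** Hopkins et al. [HIK+24] derive such bounds from isoperimetry. Banihashem et al. [BBE+26] prove a quadratic bound for algorithms that must commit to each answer before seeing the next problem. Both concern algorithms whose runs agree. We assume neither agreement nor commitment.
- **Techniques.** Lemma 9 and the cosine kernel in Appendix A follow the Dirichlet-energy view of spherical cubes [KORW08]. Theorem 4 combines moment matching, used for local privacy in [DaF20], with the pattern matrix method [She11].

### 1.2 Proof Overview

The hard algorithm walks down a binary tree with a coin at every node, turning according to the sign of the coin's bias. When the bias is small, either turn is allowed. To report on deep coins, a user must concentrate its message on the reachable subtrees. The law of a message varies smoothly with the biases, so it cannot track reachability exactly. We show that it loses an $\Omega(1/(1+m\tau^2))$ fraction of its relevant influence at each level. One round therefore advances only about $(1+m\tau^2)\log n$ levels.

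For Theorem 3, we turn a protocol into a smooth probability density on paths and biases. Since few nodes are evaluated, the log-densities of all prefixes stay in a narrow range. We prove that smoothness and this narrow range conflict at every scale. When four blocks of levels are merged, either smoothness deteriorates or the blocks are nearly independent. In the second case, the range of the log-densities grows.

For Theorem 4, we hide two moment-matched distributions behind a random key. The key is long enough that a user's other samples reveal little of the part used by any one sample.

## 2 Preliminaries

An *SQ algorithm* $\mathsf A$ over a finite domain $Z$ adaptively and deterministically chooses $q$ functions $\phi:Z\to[-1,1]$. It receives a real answer to each and then produces an output. It is defined on all answer sequences. An answer is *accurate* for a distribution $\mathcal D$ if it is within $\tau$ of $\mathbb E_{\mathcal D}\phi$. An output is *valid* if some sequence of accurate answers leads to it.

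Each user holds an independent sample from $\mathcal D^m$. A randomizer is *$\varepsilon$-DP* if replacing this entire sample changes the probability of each message by a factor of at most $e^\varepsilon$. In an *$R$-round protocol*, the $n$ users form $R$ groups. Each user sends one message, through a randomizer determined by the public randomness and the messages of earlier groups. The protocol *simulates* $\mathsf A$ if, for every $\mathcal D$, its output is valid with probability at least $2/3$.

In one *evaluation*, a user names a sequence of answers. It then receives the values, on its $m$ samples, of the query that $\mathsf A$ asks after those answers. Evaluations may be chosen adaptively.

Logarithms are natural. We write $h$ for differential entropy and $I$ for mutual information.

### 2.1 Correlated Sampling

**Lemma 5** ([KT02, Hol07]). *On every finite set there is a map $\mathsf{CS}$, using a random seed $\omega$, such that $\mathsf{CS}(P;\omega)$ has law $P$ and*
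$$\Pr_\omega[\mathsf{CS}(P;\omega)=\mathsf{CS}(Q;\omega)]\ge\tfrac12\big(1-d_{\rm tv}(P,Q)\big).$$

### 2.2 Tools from DP

**Lemma 6** ([BNST17]). *Suppose $n$ users each hold an element of $U$. There is a one-round $\varepsilon$-DP protocol that, with probability $1-\beta$, finds an element whose count is within $O(\sqrt{n\log(|U|/\beta)}/\varepsilon)$ of the largest count.*

The following standard observation reduces private messages to bounded functions.

**Lemma 7.** *For every $\varepsilon$-DP randomizer there is a random function $g:Z^m\to[-1,1]$ with the following property. For any two laws $\mathcal P,\mathcal P'$ of the user's sample, the message laws have total variation distance $\mathbb E_g|\mathbb E_{\mathcal P}g-\mathbb E_{\mathcal P'}g|$.*

*Proof.* Fix a sample $S_0$ and draw a message $y$ from the randomizer on $S_0$. Let $g(S)=\frac12\big(\Pr[y\mid S]/\Pr[y\mid S_0]-1\big)$. ∎

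## 3 Lower Bound for $R$-Round Protocols

This section proves Theorem 1. We describe the hard instance, bound the effect of a single message, and then remove the rounds one at a time.

### 3.1 The Tree of Coins

Let $V=\{0,1\}^{<q}$ be the internal nodes of the binary tree of depth $q$, and let $Z=\{\pm1\}^V$. The algorithm starts at the root. At node $v$ it asks the query $z\mapsto z_v$. It moves to $v0$ if the answer is nonnegative and to $v1$ otherwise. It outputs the leaf that it reaches.

Let $\mathbb T=\mathbb R/\mathbb Z$. For $x\in\mathbb T^V$, let $\mathcal D_x$ be the product distribution with means $\mu(x_v)$, where $\mu(t)=2\tau\cos(2\pi t)$. We draw $x$ uniformly at random. *Column $v$* of a user's sample consists of its $m$ values of $z_v$.

An accurate answer at $v$ can lead to $vb$ only if $x_v$ lies in the arc
$$A_b=\{t\in\mathbb T:\operatorname{dist}(t,b/2)\le1/3\}.$$
Call a node *consistent* with $x$ if this condition holds at every step of the path leading to it. Every valid output is consistent. The *subtree of $v$* includes $v$ itself. Set
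$$s=1000(1+m\tau^2).$$

**Lemma 8.** *Let $g$ be a function of some of the columns, and let $G(x)=\mathbb E[g\mid x]$. Then $|\nabla G|^2\le632\,m\tau^2\operatorname{Var}(g\mid x)$. If $0\le g\le1$, then also $|\nabla G|\le G\sqrt{2s\log(1/G)}$.*

*Proof.* For a unit vector $u$ we have $\partial_uG=\mathbb E[g\Sigma\mid x]$, where
$$\Sigma=\sum_{j\le m}\sum_vu_v\,\frac{\mu'(x_v)z^j_v}{1+\mu(x_v)z^j_v}.$$
The terms are independent, centered, and bounded by $8\pi\tau|u_v|$. Hence $\Sigma$ is subgaussian with variance proxy $64\pi^2m\tau^2\le632m\tau^2\le s$. Cauchy–Schwarz gives the first claim.

For the second, Jensen's inequality gives
$$e^{\lambda\partial_uG/G}\le\mathbb E[ge^{\lambda\Sigma}\mid x]/G\le e^{\lambda^2s/2}/G.$$
Optimizing over $\lambda$ finishes the proof. ∎

### 3.2 From One Coin to One Message

**Lemma 9.** *Let $g$ be a function of column $v$, and let $G(t)=\mathbb E[g\mid x_v=t]$. For $b\in\{0,1\}$,*
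$$\int_{A_b}G^2\le(1-1/s)\,\mathbb Eg^2.$$

*Proof.* For $t\in A_b$ and $t'\notin A_b$, we have $G(t)^2\le2G(t')^2+2\int_{\mathbb T}G'^2$. Average over $t'$, integrate over $t$, and apply Lemma 8:
$$\int_{A_b}G^2\le4\int_{\mathbb T\setminus A_b}G^2+\frac43\int_{\mathbb T}G'^2\le(s-1)\Big(\int_{\mathbb T\setminus A_b}G^2+\mathbb E\operatorname{Var}(g\mid x_v)\Big).$$
The last parenthesis equals $\mathbb Eg^2-\int_{A_b}G^2$. Rearranging gives the claim. ∎

Assume $q\ge\max(6,2R)$, since otherwise Theorem 1 is trivial for small $c$. Let $\Delta=\lfloor q/(2R)\rfloor$.

For $0\le t\le R$, let $\mathcal F_t$ reveal all coordinates of $x$ except those in subtrees of consistent nodes at depth $t\Delta$. These $\sigma$-fields increase with $t$. Given $\mathcal F_t$, the hidden coordinates are independent and uniform.

**Lemma 10.** *Let $|g|\le1$ and $G(x)=\mathbb E_{\mathcal D_x^m}g$. For $1\le t\le R$,*
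$$\mathbb E\big[(G-\mathbb E[G\mid\mathcal F_t])^2\,\big|\,\mathcal F_{t-1}\big]\le s\,e^{-\Delta/s}.$$

*Proof.* Condition on $\mathcal F_{t-1}$, and average $g$ over the columns of the revealed nodes. Call a hidden node *upper* if its depth is less than $t\Delta$, and *lower* otherwise.

Let $H$ be the expectation of $g$ over the lower columns. It is a function of the upper columns and the lower coordinates of $x$. Let $\mathsf K$ be the operator that averages over the upper columns given the upper coordinates, so that $G=\mathsf KH$.

For a hidden node $v$ at depth $t\Delta$, let $\mathsf E_v$ average over the coordinates in the subtree of $v$. This operator commutes with $\mathsf K$. Whether $v$ is consistent depends only on upper coordinates. The Efron–Stein inequality, applied conditionally on $\mathcal F_t$, therefore gives
$$\mathbb E(G-\mathbb E[G\mid\mathcal F_t])^2\le\sum_v\big\|\mathbf 1_{v\text{ consistent}}\,\mathsf K(H-\mathsf E_vH)\big\|_2^2.$$

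The operator $\mathbf 1_{v\text{ consistent}}\,\mathsf K$ is a tensor product over the upper nodes. By Lemma 9, each of the $\Delta$ upper ancestors of $v$ contributes a factor of squared norm at most $1-1/s$. The other factors are conditional expectations and have norm at most one. So the sum is at most
$$e^{-\Delta/s}\sum_v\|H-\mathsf E_vH\|_2^2\le e^{-\Delta/s}\,\mathbb E|\nabla H|^2\le s\,e^{-\Delta/s}.$$
The first step is the Poincaré inequality on the torus, applied to the disjoint subtrees. The second is Lemma 8. ∎

### 3.3 From One Message to $R$ Rounds

*Proof of Theorem 1.* In hybrid $t$, each user in a round $j\le t$ draws its sample independently from the mixture $\mathbb E[\mathcal D_x^m\mid\mathcal F_j]$. Later users draw from $\mathcal D_x^m$. Hybrid $0$ is the real protocol.

In hybrid $t-1$, the public randomness and the messages before round $t$ are independent of $x$ given $\mathcal F_{t-1}$. Conditioning on them fixes the randomizers of round $t$ and leaves the hidden coordinates uniform.

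By Lemmas 7 and 10, switching one user of round $t$ to the mixture changes its message law by at most $\sqrt{se^{-\Delta/s}}$ in expected total variation. Summing over all users, the joint laws of $x$ and the output in hybrids $0$ and $R$ are within distance $n\sqrt{se^{-\Delta/s}}$.

In hybrid $R$, the output is independent of $x$ given $\mathcal F_R$. For it to be consistent, its ancestor at depth $R\Delta\le q/2$ must be consistent. At least $q/2$ hidden coordinates must then fall in prescribed arcs. This has probability at most $(2/3)^{q/2}<1/3$.

It follows that $n\sqrt{se^{-\Delta/s}}\ge1/3$, that is, $s\log(9n^2s)\ge\Delta\ge q/(4R)$. Hence either $s\ge q$ or $s\ge q/(4R\log(9n^2q))$. Both cases give the theorem. ∎

## 4 Lower Bound for Efficient Protocols

We derive Theorem 3 from an inequality about densities.

Let $Y_i=(X_i,W_i)$ for $i\in[p]$, where $X_i\in[-\frac12,\frac12]$ and $W_i$ lies in a standard Borel space with a finite measure $\nu_i$. Suppose that $Y$ has a density $f$ with respect to the product of Lebesgue measure and the $\nu_i$. Suppose also that $\sqrt f$ is Lipschitz in $X\in\mathbb R^p$. Let $f_i$ be the density of $Y_{\le i}$, and define
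$$S_i=-\log f_i(Y_{\le i}),\qquad\mathcal E=\int|\nabla_X\sqrt f|^2.$$

**Theorem 11.** *Let $K\ge1$ and $p\ge p_0(K)$. If $\mathbb E[\max_iS_i-\min_iS_i]\le K\log p$, then $\mathcal E\ge p^{1+c/K^2}$.*

For comparison, the product density $\prod_i2\cos^2(\pi X_i)$ has $\mathcal E=\pi^2p$, but its $S_i$ range widely.

### 4.1 From Protocols to Smooth Densities

*Proof of Theorem 3.* Fix the public randomness so that the protocol succeeds with probability at least $2/3$ for uniform $x$.

Let $P_v(x)$ be the probability that a uniformly chosen user evaluates a query in the subtree of $v$. Until its first such evaluation, the user reads only columns outside the subtree. Thus $P_v$ does not depend on the coordinates inside it. Moreover, $P_v$ is nonincreasing along each path, and its sum over the nodes of any one depth is at most $T$.

Put $p=\lfloor q/10\rfloor$ and $\Gamma=4nTq$.

**(Some consistent node is visited.)** Fix $v$ at depth $p$. Fix $x$ outside its subtree, and suppose that $nP_v(x)<1$. We compare the real experiment with an ideal one, in which the samples are generated with the coordinates in the subtree set to zero.

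Let $\pi_j$ be the probability that user $j$ enters the subtree. Its two message laws are within total variation distance $\pi_j$. By privacy, their ratio lies in $[1/e,e]$. Their $\chi^2$-divergence is therefore at most $4\pi_j$. Hence the likelihood ratio of the two experiments has second moment at most $\prod_j(1+4\pi_j)\le e^4$.

In the ideal experiment, the output is independent of the true coordinates in the subtree. It is a consistent leaf below $v$ with probability at most $(2/3)^{q-p}$. By Cauchy–Schwarz, the real probability is at most $e^2(2/3)^{(q-p)/2}$.

Summed over the $2^p$ choices of $v$, this is $o(1)$. So for at least half of all $x$, some consistent $v$ at depth $p$ has $nP_v(x)\ge1$.

**(The density.)** For $v=b_1\cdots b_p$, let $v_i=b_1\cdots b_i$. Let $X_i\in[-\frac12,\frac12)$ represent $x_{v_{i-1}}-b_i/2$, and define
$$\rho_v(x)=\min\big\{1,\ nP_v(x),\ \min_i(3-6|X_i|)\big\}.$$
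By the second part of Lemma 8, $\rho_v$ is $O(\sqrt{s\log\Gamma})$-Lipschitz.

Let $N(\lambda)=\sum_v\Pr_x[\rho_v\ge\lambda]$, summed over depth $p$. We have shown that $N(1)\ge1/2$, and Markov's inequality gives $N(1/2)\le2nT$. Divide $[1/2,1]$ into $\lceil\log_2(4nT)\rceil$ equal intervals. One of them, say $[\lambda,\lambda']$, satisfies $N(\lambda)\le2N(\lambda')$.

Let $\psi_v$ be $(\rho_v-\lambda)/(\lambda'-\lambda)$ clipped to $[0,1]$. Let $\Psi=\sum_v\int\psi_v^2$, so that $\Psi\ge N(\lambda')\ge1/2$. Draw $(v,x)$ with density $f=\psi_v(x)^2/\Psi$.

Let $W_i$ consist of $b_i$ and the coordinates in the subtree of the sibling of $v_i$. Give it the product of counting measure and uniform measure. Then $Y_{\le i}$ encodes exactly $v_i$ and the coordinates outside the subtree of $v_i$.

Since $\psi_v$ ignores the subtree of $v$, the density of $Y$ is $f$. It vanishes whenever some $|X_i|\ge5/12$, so $\sqrt f$ extends by zero to a Lipschitz function of $X\in\mathbb R^p$. Its energy satisfies
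$$\mathcal E\le O(s\log^3\Gamma)\cdot N(\lambda)/\Psi=O(s\log^3\Gamma).$$

**(Its prefixes.)** For each $x$, at most $2nT$ of the $\psi_v(x)$ are nonzero. Hence $f_i\le2nT/\Psi\le\Gamma$, and every $S_i$ is at least $-\log\Gamma$.

Next, $f_i$ vanishes unless $nP_{v_i}\ge1/2$, which is a condition on $Y_{\le i}$ alone. The sets $\{f_i>0\}$ therefore have total measure at most $2nTp\le\Gamma$. A union bound gives $\Pr[\max_iS_i\ge\log\Gamma+t]\le e^{-t}$. For large $q$, it follows that
$$\mathbb E[\max_iS_i-\min_iS_i]\le2\log\Gamma+1\le5K\log p.$$

Theorem 11 now gives $s\log^3\Gamma=\Omega(p^{1+c/(25K^2)})$. For $q\ge q_0(K)$, the logarithms and constant factors are absorbed by decreasing $c$. ∎

### 4.2 From Narrow Range to Large Energy

We need two lemmas.

**Lemma 12.** *Let $P,Q$ be laws of a finite sequence, with prefix densities $P_i,Q_i$ and $d_{\rm tv}(P,Q)\le0.01$. With $P$-probability at least $0.97$, we have $|\log P_i-\log Q_i|\le5$ for all $i$.*

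*Proof.* Under $P$, the ratio $Q_i/P_i$ is a nonnegative supermartingale of mean at most one. It ever exceeds $100$ with probability at most $0.01$. Symmetrically, the event that $P_i>100Q_i$ for some $i$ has $Q$-probability at most $0.01$, and hence $P$-probability at most $0.02$. ∎

Let $r$ be even, and let $\xi=(\xi^1,\xi^2)\in\mathbb R^r\times\mathbb R^r$. Write $\xi_k=(\xi^1_k,\xi^2_k)$ and $\xi^\pm=(\xi^1\pm\xi^2)/\sqrt2$. A *random split* $(\xi',\xi'')$ is one of the following, each with probability $1/3$:

- $(\xi^1,\xi^2)$;
- $(\xi^+,\xi^-)$;
- $(\xi_B,\xi_{[r]\setminus B})$, for a uniformly random set $B\subset[r]$ of size $r/2$.

Each split is an orthogonal change of coordinates into two vectors of $\mathbb R^r$. The next lemma is proved in Appendix A.

**Lemma 13.** *There are constants $c_1>0$ and $r_0$ such that the following holds for even $r\ge r_0$. If $\xi$ has density $g$ and $\mathbb E_{\rm split}I(\xi';\xi'')\le c_1$, then for every $a\in\mathbb R$,*
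$$\Pr\big[|\log g(\xi)-a|\le c_1\sqrt r\big]\le0.1.$$

*Proof of Theorem 11.* Let $r=2\lceil CK^2\rceil$ for a large constant $C$. Let $H=\lfloor\log_4(p/r)\rfloor$ and $p'=r4^H>p/4$. Arrange $[p']$ into a 4-ary tree of intervals, called *blocks*, with blocks of length $r4^j$ at height $j$.

**(Random frames.)** We assign to each block $J$ a random orthonormal $r$-tuple $U_J$ in $\mathbb R^J$, independently of $Y$. Write
$$\theta_J=U_J^\top X_J,\qquad\Lambda_J=(X_J-U_J\theta_J,\ W_J).$$
At height zero, $U_J$ is the standard basis.

Suppose $J$ has children $J_1,\dots,J_4$, in this order. Let $\xi=(\theta_{J_2},\theta_{J_3})$ and take a random split of $\xi$. Choose $U_J$ so that $\theta_J$ is one of $\theta_{J_1},\xi',\xi'',\theta_{J_4}$, uniformly at random.

The four options together form an orthonormal basis for the span of the children's frames. By induction, $\mathbb E[U_JU_J^\top]=(r/|J|)\,\mathrm{Id}$.

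For fixed frames, let $Y_{<J}$ denote the variables preceding $J$, and put
$$h_J=h(\theta_J\mid Y_{<J},\Lambda_J).$$
At height zero, $h_J\le0$, because $\theta_J$ lies in a unit cube.

For a lower bound we use Stam's inequality [Sta59]: a density on $\mathbb R$ with Fisher information $F$ has entropy at least $\frac12\log(2\pi e/F)$. Apply it on the lines parallel to a unit vector $u$, and then use Jensen's inequality:
$$h\big(\langle u,X\rangle\ \big|\ X-\langle u,X\rangle u,\ W\big)\ge\frac12\log\frac{2\pi e}{4\int(\partial_u\sqrt f)^2}.$$
In particular, all entropies below are finite.

For a uniformly chosen vector $u$ of the random top frame, $\mathbb E\int(\partial_u\sqrt f)^2\le\mathcal E/p'\le4\mathcal E/p$. Conditioning reduces entropy, and $2\pi e>16$. The chain rule and Jensen's inequality therefore give
$$\mathbb E\,h_{[p']}\ge-\frac r2\log(\mathcal E/p).\tag{1}$$

**(Entropy lost at one block.)** Fix the frames of the children of $J$. Let $\gamma_J=\frac14\sum_ah_{J_a}-\mathbb Eh_J$, where the expectation is over the choice of $U_J$. Put $\mathcal C=(Y_{<J_2},\Lambda_{J_2},\Lambda_{J_3})$.

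The option $\theta_{J_1}$ gives $h_J\le h_{J_1}$, and the option $\theta_{J_4}$ gives $h_J=h_{J_4}$. The values of $h_J$ for the other two options sum to
$$h(\xi'\mid\xi'',\mathcal C,Y_{J_4})+h(\xi''\mid\xi',\mathcal C,Y_{J_4}).$$
We bound this sum in two ways.

- Dropping $\xi''$ from the first conditioning gives $h(\xi\mid\mathcal C)-I(\xi;Y_{J_4}\mid\mathcal C)$.
- Dropping $Y_{J_4}$ from both conditionings gives $h(\xi\mid\mathcal C)-I(\xi';\xi''\mid\mathcal C)$.

By the chain rule, $h(\xi\mid\mathcal C)\le h_{J_2}+h_{J_3}$. Therefore
$$4\gamma_J\ge\max\big\{I(\xi;Y_{J_4}\mid\mathcal C),\ \mathbb E_{\rm split}I(\xi';\xi''\mid\mathcal C)\big\}\ge0.\tag{2}$$

**(Range gained at one block.)** Let $M_J=\max_{i\in J}S_i$, and define
$$\varphi_J=\mathbb E\Big[M_J-\frac14\sum_aM_{J_a}\Big]\ \ge\ \frac14\,\mathbb E|M_{J_4}-M_{J_1}|.$$
We claim that, for a small constant $c_2>0$,
$$\gamma_J+\varphi_J/\sqrt r\ge c_2.\tag{3}$$

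Suppose $\gamma_J<c_2$. Let $g_{\mathcal C}$ be the conditional density of $\xi$ given $\mathcal C$. By (2) and Markov's inequality, Lemma 13 applies to $g_{\mathcal C}$ with probability at least $0.99$.

Let $P$ be the law of $Y$ up to the end of $J$. Let $Q$ be the same law, except that $Y_{J_4}$ is drawn from its conditional law given $\mathcal C$ alone. Then $\mathrm{KL}(P\|Q)=I(\xi;Y_{J_4}\mid\mathcal C)\le4c_2$. By Pinsker's inequality, $d_{\rm tv}(P,Q)\le0.01$.

For $i\in J_4$, the prefix density $Q_i$ is $g_{\mathcal C}(\xi)$ times a function of $(\mathcal C,Y_{J_4})$. Also, $M_{J_1}$ is a function of $\mathcal C$. Hence, for some function $F$,
$$\max_{i\in J_4}(-\log Q_i)-M_{J_1}=-\log g_{\mathcal C}(\xi)+F(\mathcal C,Y_{J_4}).$$

Under $Q$, the conditional density of $\xi$ given $(\mathcal C,Y_{J_4})$ is $g_{\mathcal C}$. So the displayed quantity exceeds $c_1\sqrt r$ in absolute value with $Q$-probability at least $0.89$, and thus with $P$-probability at least $0.88$.

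By Lemma 12, $|M_{J_4}-M_{J_1}|\ge c_1\sqrt r-5$ with probability at least $0.85$. For large $C$ this gives $\varphi_J\ge c_1\sqrt r/8$, which proves (3).

**(Summing over heights.)** Average (3) over the frames and over the blocks of each height, and sum over heights $1,\dots,H$. Both terms telescope. Using (1) and the hypothesis on the $S_i$, we get, for large $p$,
$$\frac r2\log(\mathcal E/p)+\frac{K\log p}{\sqrt r}\ \ge\ c_2H\ \ge\ \frac{c_2}2\log p.$$
For large $C$ we have $\sqrt r\ge4K/c_2$. Thus $\log(\mathcal E/p)\ge c_2\log p/(2r)$, and $r=O(K^2)$. ∎

## 5 Conclusions and Future Directions

In the range where Theorems 1 and 2 match, one round of user-level local communication is worth $\Theta(m\tau^2\log n)$ adaptive statistical queries. Efficient black-box protocols need polynomially more samples. We do not prove upper bounds matching Theorems 3 and 4, and our lower bounds do not apply to the central-model results of [GKM21].

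Two questions seem natural.

- Does Theorem 1 remain true if a user may speak in several rounds about the same samples?
- Do $\tilde O(d)$ samples per user suffice to learn decision lists in one round with polynomially many users?

## Appendix A: Densities That Split Are Not Flat

We prove Lemma 13, beginning in the plane. The planar statement is a weak but robust relative of the Kac–Bernstein characterization of the Gaussian. For $\zeta\in\mathbb R^2$ with density $g$, let $\kappa(g)=I(\zeta^1;\zeta^2)+I(\zeta^+;\zeta^-)$.

**Lemma 14.** *There is $c_3>0$ such that $\kappa(g)\le c_3$ implies $\Pr[|\log g(\zeta)-a|\le c_3]\le1-c_3$ for every $a$.*

*Proof.* Otherwise there is a sequence of counterexamples with $c_3\to0$. Dilation preserves $\kappa$, so we may assume $a=0$. Then $g$ is $o(1)$-close in $L^1$ to the indicator of a set.

By Pinsker's inequality, the same is true of the product $g_1\otimes g_2$ of its marginals. Under this product law, $\log g_1+\log g_2\to0$ in probability. The summands are independent, so they concentrate around numbers $a_1$ and $-a_1$, which may vary along the sequence.

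Consequently $g$ is $o(1)$-close to the indicator of a product set $B_1\times B_2$. The same argument in the rotated coordinates gives a set $\{\zeta^+\in B_+,\ \zeta^-\in B_-\}$. Both sets, and their intersection, have area $1+o(1)$.

The rearrangement inequality of [BLL74] says that the area of $\bigcap_j\{\ell_j(\zeta)\in B_j\}$, for linear forms $\ell_j$, does not decrease when each $B_j$ is replaced by a centered interval of equal measure. We obtain two centered rectangles at $45^\circ$, each of area $1+o(1)$, whose symmetric difference has area $o(1)$.

Each rectangle is then nearly invariant under reflection in the axes of the other. A $w\times w'$ rectangle meets this mirror image in area $\min(w,w')^2$, so both rectangles tend to unit squares. But centered unit squares at $45^\circ$ intersect in area $2(\sqrt2-1)<1$, a contradiction. ∎

*Proof of Lemma 13.* We condition on half of the pairs, as in correlation rounding [RT12]. Let $I_j$ be the average of $I(\xi_k;\xi_l\mid\xi_S)$ over sets $S$ of size $j$ and distinct $k,l\notin S$. Let $D_B$ be the expected KL divergence of the law of $\xi_{[r]\setminus B}$ given $\xi_B$ from the product of its planar marginals. The chain rule gives
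$$\mathbb E_BD_B=\sum_{j=0}^{r/2-2}\Big(\frac r2-1-j\Big)I_{r/2+j}\ \le\ \sum_{i,j=0}^{r/2-1}I_{i+j}=\mathbb E_BI(\xi_B;\xi_{[r]\setminus B})\le3c_1.$$

Fix $B$ with $D_B\le3c_1$. For $k\notin B$, let $g_k$ be the conditional density of $\xi_k$ given $\xi_B$. Again by the chain rule,
$$\mathbb E\,\kappa(g_k)\le I(\xi^1;\xi^2)+I(\xi^+;\xi^-)\le3c_1.$$

Take $c_1$ small. By the Markov and Pinsker inequalities, both of the following hold with probability at least $0.98$ over $\xi_B$:

- the conditional law of $\xi_{[r]\setminus B}$ is within total variation distance $0.01$ of $\bigotimes_kg_k$;
- at least $r/4$ indices $k\notin B$ have $\kappa(g_k)\le c_3$.

Fix such a value of $\xi_B$. We use the Kolmogorov–Rogozin inequality [Rog61]. Suppose a sum of independent variables has $N$ terms that each put mass at most $1-\beta$ on every interval of length $\lambda$. Then the sum puts mass $O(\ell/(\lambda\sqrt{\beta N}))$ on every interval of length $\ell\ge\lambda$.

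By this inequality and Lemma 14, under the product law, $\sum_k\log g_k(\xi_k)$ lies in any given interval of length $2c_1\sqrt r+10$ with probability at most $0.04$. Here we take $c_1$ small and $r_0$ large. Under the true conditional law, the probability is at most $0.05$.

By Lemma 12, except with probability $0.03$, the value $\log g(\xi)$ is within $5$ of this sum plus a function of $\xi_B$. The total probability is at most $0.02+0.05+0.03=0.1$. ∎

## Appendix B: A Matching Protocol

*Proof of Theorem 2.* Each round answers the next $k\le\lceil q/R\rceil$ queries. Take $m=\lceil C(\lceil q/R\rceil/L+L)/\tau^2\rceil$ for a large constant $C$, and put $\sigma^2=9/(m\tau^2)$.

An integer $o$ stands for the answer $o\tau/3$. A *path* is a sequence of $k$ integers of absolute value at most $3/\tau+2$. For a prefix $v$ of a path, let $t_v$ and $\hat t_v$ be the true and empirical means of the next query, multiplied by $3/\tau$. For fixed $v$, the difference $\delta_v=\hat t_v-t_v$ is subgaussian with variance proxy $\sigma^2$. In particular,
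$$\Pr[|\delta_v|>1]\le\beta:=2e^{-1/(2\sigma^2)}.$$

Define two probability distributions on the integers:
$$a_t(o)=\cos^2\Big(\frac{\pi(t-o)}2\Big)\mathbf 1_{|t-o|\le1},\qquad\tilde a_t(o)=(1-\sigma^2)a_t(o)+\frac{\sigma^2}4\mathbf 1_{-1\le o-\lfloor t\rfloor\le2}.$$
Let $P$ be the law of the path whose step after $v$ is drawn from $a_{t_v}$. For a user's sample $S$, let $Q_S$ be the law of the path that uses $\tilde a_{\hat t_v}$ instead.

Let $\eta=e^{-L}/16$. The public randomness for the round contains $N=\lceil10R/\eta\rceil$ fresh seeds. Each user picks one seed $\omega$ uniformly and computes $\mathsf{CS}(Q_S;\omega)$. The analyzer selects a path using Lemma 6, which also guarantees privacy.

**(Agreement Analysis.)** Let $|\delta|\le1$. The four-point support of $\tilde a_{t+\delta}$ contains the support of $a_t$. Since $\sqrt{a_t(o)}$ is $(\pi/2)$-Lipschitz in $t$, on these four points we have
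$$|a_t-\tilde a_{t+\delta}|=O\big(|\delta|\sqrt{a_{t+\delta}}+\delta^2+\sigma^2\big),\qquad\tilde a_{t+\delta}\ge\tfrac12a_{t+\delta}+\tfrac14\sigma^2.$$
Bounding KL divergence by $\chi^2$-divergence gives $\mathrm{KL}(a_t\|\tilde a_{t+\delta})=O(\delta^2+\delta^4/\sigma^2+\sigma^2)$.

Define $Q'_S$ like $Q_S$, but with every $\delta_v$ clipped to $[-1,1]$. Since $P$ does not depend on $S$, the chain rule gives $\mathbb E_S\mathrm{KL}(P\|Q'_S)=O(k\sigma^2)\le L$.

The laws $Q_S$ and $Q'_S$ agree on paths that meet no clipped prefix. The other paths have expected $P$-mass at most $k\beta$. The Bretagnolle–Huber inequality $1-d_{\rm tv}\ge\frac12e^{-\mathrm{KL}}$ and Jensen's inequality now give
$$\mathbb E_S[1-d_{\rm tv}(P,Q_S)]\ge\tfrac12e^{-L}-k\beta\ge4\eta.$$

By Lemma 5, $\mathsf{CS}(Q_S;\omega)=\mathsf{CS}(P;\omega)$ with probability at least $2\eta$ over $S$ and $\omega$. So for at least an $\eta$ fraction of the seeds, this holds with probability at least $\eta$ over $S$. Except with probability $1/(10R)$, one of the $N$ seeds has this property. Some path is then computed by each user with probability at least $\eta':=\eta/N=e^{-O(L)}$.

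**(Accuracy Analysis.)** Every step of a user's path satisfies $|o-\hat t_v|\le2$, while an inaccurate answer has $|o-t_v|>3$. Hence, whatever the seeds are, a fixed path with an inaccurate answer is computed with probability at most $\beta$. For large $C$, we have $\beta\le\eta'/4$.

With $n'$ users in the round, the vector of empirical path frequencies has expected squared $\ell_2$ error at most $1/n'$. Take $n'=e^{O(L)}\log(1/\tau)/\varepsilon^2$ large enough. Then, except with probability $2/(10R)$, every frequency is within $\eta'/8$ of its expectation, and Lemma 6 has error at most $\eta'n'/4$.

The selected path then has probability at least $\eta'/2>\beta$, so all its answers are accurate. The failure probability over $R$ rounds is at most $3/10$. ∎

## Appendix C: Lower Bound for Decision Lists

*Proof of Theorem 4.* Approximating the OR of $N$ bits to within $1/3$ requires degree $\Omega(\sqrt N)$ [NS94]. By linear programming duality, for every even $k\ge2$ there are $N$ with $k\le N=O(k^2)$ and distributions $\mu_0,\mu_1$ on $\{0,1\}^N$ such that:

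- they agree on all polynomials of degree at most $k$;
- $\mu_0(0)>2/3$ and $\mu_1(0)=0$.

**(Construction.)** Fix a bit $b$. Draw a uniform label $y$. Form $w=(w^0,w^1)\in\{0,1\}^{2N}$ by taking $w^y\sim\mu_{y\oplus b}$ and $w^{1-y}=0$. The label is then $1$ if $w^1\ne0$, it is $0$ if $w^0\ne0$, and it is $b$ if $w=0$.

Let $M=\lceil44Nm/k\rceil$, and fix a key $\kappa\in\{0,1\}^{[2N]\times[M]}$. For each $i\in[2N]$, draw $j_i\in[M]$ uniformly, and encode the pair $(j_i,\,w_i\oplus\kappa_{i,j_i})$ in one-hot form using $2M$ variables. Call the resulting labeled distribution $\mathcal D_{b,\kappa}$.

Each $w_i$ is the OR of the $M$ variables indexed by $(i,j,1\oplus\kappa_{i,j})$. So the label is computed by a decision list. We use $4NM=O(mk^3)$ variables, and set any others to zero. We can therefore take $k=\Theta((d/m)^{1/3})$. If $d/m$ is below a constant, the theorem is trivial.

For both values of $b$, the event $w=0$ has the same probability, which exceeds $1/3$. On this event, the examples have the same law and opposite labels. So no hypothesis has error at most $0.1$ under both distributions. For every key, a learner must therefore distinguish $b=0$ from $b=1$ with advantage at least $0.8$.

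**(Indistinguishability Analysis.)** We claim that for $|g|\le1$ and a uniform key,
$$\mathbb E_\kappa\big|\mathbb E_{\mathcal D_{0,\kappa}^m}g-\mathbb E_{\mathcal D_{1,\kappa}^m}g\big|\le4m\,2^{-k/2}.\tag{4}$$
Given (4), apply Lemma 7 to each user for each value of the public randomness. This yields $4nm\,2^{-k/2}\ge0.8$, which proves the theorem.

To prove (4), switch the $m$ samples from $b=0$ to $b=1$ one at a time. For one switch, fix the values $(y,w,j)$ of the other samples and the key entries that they use. Fix also the label of the switched sample. The two laws of its vector $w$ differ by a signed measure $\psi$ with $\|\psi\|_1\le2$. This measure annihilates all polynomials of degree at most $k$.

Let $B$ be the set of indices $i$ for which the switched sample uses a key entry that is already fixed. Then
$$\Pr[|B|\ge k/2]\le\binom{2N}{k/2}(m/M)^{k/2}\le2^{-k}.$$
This event contributes at most $2\cdot2^{-k}$.

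Otherwise, fix $B$ and $j_B$, and consider each value of $w_B$ separately. The restricted measure $\psi'=\psi(w_B,\cdot)$ annihilates polynomials of degree at most $k/2$. The remaining $j_i$ are independent, each uniform on at least four positions, and the key entries at those positions are still uniform.

For fixed $j$, expand $g$ in the remaining masked bits $w_i\oplus\kappa_{i,j_i}$, with Fourier coefficients $\hat g_j(U)$. The contribution of $w_B$ to the difference is
$$F(\kappa)=\sum_{|U|>k/2}\Big(\sum_w\psi'(w)(-1)^{\sum_{i\in U}w_i}\Big)\sum_{j_U}\Pr[j_U]\ \mathbb E[\hat g_j(U)\mid j_U]\ (-1)^{\sum_{i\in U}\kappa_{i,j_i}}.$$
Distinct pairs $(U,j_U)$ give distinct characters of $\kappa$, and $\Pr[j_U]\le4^{-|U|}\le2^{-k}$. By Parseval's identity and Jensen's inequality,
$$\mathbb E_\kappa F^2\le\|\psi'\|_1^2\,2^{-k}\ \mathbb E_j\sum_U\hat g_j(U)^2\le\|\psi'\|_1^2\,2^{-k}.$$

The norms $\|\psi'\|_1$ sum to at most $2$ over the values of $w_B$. So one switch costs at most $2\cdot2^{-k/2}+2\cdot2^{-k}\le4\cdot2^{-k/2}$, and (4) follows. ∎
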